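\documentclass[prd,aps,notitlepage,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{A Completeness Threshold for the Quantum Method of Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any decision rule for a classical i.i.d.\ sample can be replaced, at no cost, by a rule that sees only the type. We ask what this completeness costs for Grootveld's quantum types. Fix a dimension $d\ge2$, consider the full-rank states with condition number at most $\kappa>1$, and let $\gamma=\kappa\log\kappa/(\kappa-1)\le 1+\log\kappa$. If $r>\gamma$, every measurement on $n$ copies can be replaced by classical processing of the type of $rn$ copies, in such a way that no outcome probability, however small, grows by more than a constant factor. If $1\le r<\gamma$, no single measurement on $rn$ copies can do this: covering just the two-outcome tests, within any fixed factor $K\ge2$, takes $\exp\Theta(n^{(d^2-1)/2})$ different measurements. The threshold is the best constant in an inequality $D\le\gamma D_R$ between the relative entropy and the reverse relative entropy. As an application, quantum types attain a fraction $1/\gamma$ of every achievable pair of error exponents in composite testing among these states, and no fixed measurement guarantees a larger fraction.
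\end{abstract}
\maketitle

\section{Introduction}

The type of a classical sample is a sufficient statistic. One can record it before knowing which question will be asked, and later reproduce the error probabilities of any decision rule. In this sense the classical method of types \cite{Csiszar} is complete: nothing is lost by considering only rules based on the type.

Grootveld \cite{Grootveld} built a quantum method of types by discretizing Keyl's measurement \cite{Keyl}. It has polynomially many outcomes, and its exponent is the reverse relative entropy $D_R$. This rate is optimal for covariant tomography \cite{GMPW} and for certain composite testing problems \cite{HayashiFang}. The method is not complete, however. Hayashi and Cheng \cite{HayashiCheng} found the exact exponents of Keyl's measurement for two simple full-rank hypotheses, and its Stein exponent is below the relative entropy $D$ whenever the two states do not commute.

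There are two natural repairs. We could give the type measurement more copies than its competitor, or we could keep a list of measurements and choose one after the question is known. How many copies, or how long a list, does completeness require?

We answer both questions in fixed dimension, for full-rank states with condition number at most $\kappa$. There is a threshold for the ratio of the two sample sizes,
\begin{equation}\label{eq:gamma}
 \gamma(\kappa):=\frac{\kappa\log\kappa}{\kappa-1}\le 1+\log\kappa ,
\end{equation}
which does not depend on the dimension. For example, $\gamma(2)\approx1.39$ and $\gamma(100)\approx4.65$. At any ratio above the threshold, the type measurement alone matches every measurement, up to a constant factor in each outcome probability. At any ratio in $[1,\gamma(\kappa))$, the shortest list that matches all two-outcome tests on $n$ copies has $\exp\Theta(n^{(d^2-1)/2})$ members. No covariance is assumed of the measurements in the list. We do not determine the list size at the critical ratio itself.

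Our notion of matching is a one-sided, multiplicative version of Blackwell's comparison of experiments \cite{Blackwell}. Quantum samples have been compared before through local asymptotic normality \cite{KahnGuta}, and through linear conversion rates for qubits, including measure-and-prepare rates \cite{KaziMarvian}. Those results allow a vanishing additive error, so they do not control the exponentially small probabilities with which the method of types is concerned. Nor can the threshold \eqref{eq:gamma} be reached by preparing a substitute sample, since that requires a ratio of at least $\kappa$ (Remark~\ref{rem:prepare}).

\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, $d\ge2$ is fixed, and POVMs have finitely many outcomes. The set $\mc D_d$ of states on $\mb C^d$ lies in an affine space of dimension
\[
 \nu:=d^2-1 .
\]
Balls, interiors and the Lebesgue measure $d\tau$ refer to this space with the Hilbert--Schmidt norm $\|\cdot\|_2$. For a full-rank state $\rho$, let $\cond(\rho)$ be the ratio of its largest and smallest eigenvalues. For $\kappa>1$ and $\mu>0$, put
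\[
 \Omega_\kappa:=\{\rho\in\mc D_d:\rho>0,\ \cond(\rho)\le\kappa\},\qquad
 S_\mu:=\{\rho\in\mc D_d:\rho\ge\mu\one\}.
\]
Then $\Omega_\kappa\subset S_{1/(d\kappa)}$. We set $\gamma(1)=1$. Since $1/\gamma(\kappa)=\int_0^1\kappa^{-t}dt$, the function $\gamma$ is continuous and increasing.

For a positive operator $L$ on $n$ copies we abbreviate
\[
 p_L(\rho):=\Tr[L\rho^{\otimes n}] .
\]
The outcome distribution of a POVM $\mc M=\{M_z\}$ is $P^{\mc M}_\rho(z):=p_{M_z}(\rho)$. A \emph{test} is a POVM $\{L,\one-L\}$.

The relative entropy is $D(\sigma\|\rho)=\Tr[\sigma(\log\sigma-\log\rho)]$. Write $\sigma=U\diag(x)U^\dagger$ with $x_1\ge\dots\ge x_d$ and $x_{d+1}:=0$, and let $\Delta_j$ denote the leading principal minor of order $j$. For $\rho>0$,
\begin{equation}\label{eq:DR}
 D_R(\sigma\|\rho)=\sum_{j=1}^d x_j\log x_j-\sum_{j=1}^d(x_j-x_{j+1})\log\Delta_j(U^\dagger\rho U).
\end{equation}

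\subsection{Quantum types}

Let $\mc M_N=\{M^{(N)}_\sigma\}_{\sigma\in\hat\Sigma_N}$ be the type measurement of \cite{Grootveld} on $N$ copies, built from any exact unitary $N$-design $\mc V_N$. Its outcomes form a finite set $\hat\Sigma_N\subset\mc D_d$. We need only two of its properties.

\begin{lemma}[Type probabilities \cite{Grootveld}]\label{lem:types}
There are weights $w_\sigma\ge0$, independent of $\rho$, such that for every full-rank state $\rho$,
\begin{equation}\label{eq:types}
 \Tr[M^{(N)}_\sigma\rho^{\otimes N}]=w_\sigma e^{-ND_R(\sigma\|\rho)},\qquad
 \sum_{\sigma\in\hat\Sigma_N}w_\sigma\le(N+1)^{d^2}.
\end{equation}
Moreover, $D_R(\sigma\|\rho)\ge\frac14\|\sigma-\rho\|_2^2$.
\end{lemma}

Equation \eqref{eq:types} is the computation behind \cite[Theorem 1]{Grootveld}; see also \cite[Proposition 1]{LiuHayashi}. In the notation of \cite{Grootveld}, $w_\sigma$ is the sum of $e^{-NH(\bar\lambda)}\dim\mc P_\lambda\dim\mc Q_\lambda/|\mc V_N|$ over the labels $(\lambda,U)$ representing $\sigma$. The last assertion follows from \cite[Proposition 1]{Grootveld}.

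\subsection{Standard estimates}

\begin{remark}[Results from the literature]\label{rem:facts}
\leavevmode
\begin{enumerate}
\item (Pinsker) $D(\sigma\|\tau)\ge\frac12\|\sigma-\tau\|_1^2\ge\frac12\|\sigma-\tau\|_2^2$.

\item (Petz \cite{Petz}) For $0<a\le1$, states $\sigma$ and $\tau>0$, and a POVM $\{L_y\}$ on $n$ copies with nonzero elements,
\begin{equation}\label{eq:petz}
 \sum_y p_{L_y}(\sigma)^{1+a}p_{L_y}(\tau)^{-a}\le\big(\Tr[\sigma^{1+a}\tau^{-a}]\big)^n .
\end{equation}

\item (Audenaert et al.\ \cite{Audenaert}) Let $X,Y\ge0$ and $0<a<1$, and let $\Pi$ project onto the positive part of $X-Y$. Then
\begin{equation}\label{eq:chernoff}
 \Tr[X(\one-\Pi)]+\Tr[Y\Pi]\le\Tr[X^{1-a}Y^a].
\end{equation}

\item (Data processing) If a randomized rule rejects with probability at most $\alpha<1$ under a distribution $P$, and accepts with probability at most $\beta\le1$ under $Q$, then
\begin{equation}\label{eq:binary}
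 D(P\|Q)\ge(1-\alpha)\log(1/\beta)-\log2 .
\end{equation}

\item (Hoeffding) Measuring a fixed informationally complete POVM on each of $n$ copies of $\rho$, and inverting linearly, gives an estimate $\hat\rho$ with
\begin{equation}\label{eq:hoeffding}
 \mb P[\|\hat\rho-\rho\|_2\ge u]\le C_0e^{-c_0nu^2}\qquad(u>0),
\end{equation}
where $c_0,C_0>0$ depend only on $d$.

\item (Bronshtein \cite{Bronshtein}) Let $S\subset\mb R^\nu$ be compact and convex, and let $0<\varepsilon\le1$. The convex functions on $S$ that are bounded by $R$ and $R$-Lipschitz can be partitioned into at most $\exp(C\varepsilon^{-\nu/2})$ classes of diameter at most $\varepsilon$ in the supremum norm, where $C=C(S,R)$.
\end{enumerate}
\end{remark}

We also need some regularity away from the boundary of $\mc D_d$.

\begin{lemma}[Regularity on $S_\mu$]\label{lem:reg}
Let $\sigma\in\mc D_d$, and let $L\ge0$ be a nonzero operator on $n$ copies. As functions of $\tau\in S_\mu$:
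\begin{enumerate}
\item[(i)] $\log p_L(\tau)$ is $(n/\mu)$-Lipschitz, and $\log p_L(\tau)+\frac{n}{2\mu^2}\|\tau\|_2^2$ is convex;
\item[(ii)] $\sqrt{D(\sigma\|\tau)}$ is $(1/\mu)$-Lipschitz;
\item[(iii)] $\Tr[\sigma^{1+a}\tau^{-a}]\le\exp\{a(1+a)\mu^{-a}D(\sigma\|\tau)\}$ for $0<a\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be traceless and Hermitian.

(i) The eigenvalues $\xi_i$ of $\tau^{-1/2}h\tau^{-1/2}$ satisfy $|\xi_i|\le\|h\|_2/\mu$. Expanding in the corresponding product eigenbasis gives
\[
 \frac{p_L(\tau+th)}{p_L(\tau)}=\mb E\prod_{l=1}^n(1+t\xi_{I_l})
\]
for some random string $(I_1,\dots,I_n)$ whose law does not depend on $t$. At $t=0$ the logarithm has first derivative $\mb E\sum_l\xi_{I_l}$, and second derivative $\operatorname{Var}(\sum_l\xi_{I_l})-\mb E\sum_l\xi_{I_l}^2\ge-n\|h\|_2^2/\mu^2$.

(ii) The derivative of $\log\tau$ in the direction $h$ is $J=\int_0^\infty(\tau+t)^{-1}h(\tau+t)^{-1}dt$. We have $\|J\|_2\le\|h\|_2/\mu$ and $\Tr[\tau J]=\Tr h=0$. The derivative of $D(\sigma\|\tau)$ is therefore $\Tr[(\tau-\sigma)J]$. By Pinsker's inequality its modulus is at most $\sqrt{2D(\sigma\|\tau)}\,\|h\|_2/\mu$, and (ii) follows.

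(iii) We use the distributions of Nussbaum and Szko\l a \cite{NS}. Let $(x_i,e_i)$ and $(q_j,f_j)$ be the eigenpairs of $\sigma$ and $\tau$. Let $u$ take the value $x_i/q_j\in[0,1/\mu]$ with probability $q_j|\langle e_i|f_j\rangle|^2$. Then $\mb Eu=1$, $\mb E[u\log u]=D(\sigma\|\tau)$ and $\mb Eu^{1+a}=\Tr[\sigma^{1+a}\tau^{-a}]$. On $[0,1/\mu]$,
\[
 u^{1+a}-1-(1+a)(u-1)\le a(1+a)\mu^{-a}(u\log u-u+1),
\]
because both sides and their first derivatives vanish at $u=1$, and their second derivatives are ordered. Take expectations and use $1+v\le e^v$.
\end{proof}

\section{Completeness of Quantum Types}

\begin{definition}[Matching]
Let $\Omega\subset\mc D_d$ and $K\ge1$. A POVM $\{M_z\}$ on $N$ copies \emph{$K$-matches} a POVM $\{L_y\}$ on $n$ copies over $\Omega$ if there is a stochastic matrix $\pi(y|z)$ such that
\begin{equation}\label{eq:match}
 \sum_z\pi(y|z)\Tr[M_z\rho^{\otimes N}]\le K\Tr[L_y\rho^{\otimes n}]
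 \qquad\text{for all $y$ and all }\rho\in\Omega .
\end{equation}
Let $m_\Omega(N,n,K)$ be the smallest size of a list of POVMs on $N$ copies such that every test on $n$ copies is $K$-matched over $\Omega$ by some member of the list.
\end{definition}

The matrix $\pi$ may depend on $\{L_y\}$, but not on $\rho$. Condition \eqref{eq:match} says exactly that, for every nonnegative loss function and every state in $\Omega$, the new rule has at most $K$ times the risk of the old one. Classical types satisfy it with $N=n$ and $K=1$. Our main result is the following.

\begin{theorem}[Completeness threshold]\label{thm:main}
Let $d\ge2$ and $\kappa>1$.
\begin{enumerate}
\item (Above the threshold): For every $r>\gamma(\kappa)$ there is a constant $K=K(d,\kappa,r)$ such that, whenever $N\ge rn$, the type measurement $\mc M_N$ $K$-matches every POVM on $n$ copies over $\Omega_\kappa$. In particular $m_{\Omega_\kappa}(N,n,K)=1$.

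\item (Below the threshold): Let $1\le r<\gamma(\kappa)$ and $\Omega=\Omega_\kappa$. There are $c,C>0$, depending only on $\Omega$ and $r$, such that
\begin{equation}\label{eq:list}
 c\Big(\frac n{\log K}\Big)^{(d^2-1)/2}\le\log m_{\Omega}(N,n,K)\le C\Big(\frac n{\log K}\Big)^{(d^2-1)/2}
\end{equation}
whenever $n\le N\le rn$ and $2\le K\le e^{cn}$. The same holds for every compact set $\Omega$ of full-rank states that has an interior point $\sigma_*$ with $\gamma(\cond\sigma_*)>r\ge1$.
\end{enumerate}
\end{theorem}

Since $\gamma$ is unbounded, part 2 also shows that no constant ratio $N/n$ gives completeness over all of $\mc D_d$.

We first compare $D_R$ with $D$, and then prove the two parts in turn.

\subsection{A sharp comparison of $D_R$ and $D$}

The bound $D_R\le D$ is due to Keyl \cite{Keyl}. We need a bound in the other direction.

\begin{theorem}[Reverse comparison]\label{thm:compare}
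Let $\sigma\in\mc D_d$ and $\rho\in\Omega_\kappa$ have decreasingly ordered spectra $x$ and $p$. Then
\begin{equation}\label{eq:compare}
 D_R(\sigma\|\rho)\le D(\sigma\|\rho)\le\gamma(\kappa)D_R(\sigma\|\rho)-(\gamma(\kappa)-1)D(x\|p).
\end{equation}
In particular $D(\sigma\|\rho)\le\gamma(\kappa)D_R(\sigma\|\rho)$. The constant $\gamma(\kappa)$ cannot be lowered in any dimension $d\ge2$.
\end{theorem}

\begin{proof}
Let $X=\log\rho$ have eigenvalues $\xi_1\ge\dots\ge\xi_d$, so that $\xi_1-\xi_d\le\log\kappa$. For a projection $P$ of rank $j$, define $g(P):=\xi_1+\dots+\xi_j-\Tr[PX]$. We begin with a matrix variance bound, in the spirit of the Bhatia--Davis inequality \cite{BhatiaDavis}:
\begin{equation}\label{eq:variance}
 \|(\one-P)XP\|_2^2\le g(P)\log\kappa .
\end{equation}
Adding a scalar to $X$ changes neither side, so for this step assume $\xi_j=0$. Let $X=X_+-X_-$ be the decomposition into positive and negative parts. Then $\Tr X_+=\xi_1+\dots+\xi_j$, and hence
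\[
 g(P)=\Tr[(\one-P)X_+]+\Tr[PX_-].
\]
Using $X_+^2\le\xi_1X_+$ and $X_-^2\le|\xi_d|X_-$, followed by Cauchy--Schwarz,
\begin{align*}
 \|(\one-P)XP\|_2&\le\|(\one-P)X_+\|_2+\|X_-P\|_2\\
 &\le\sqrt{\xi_1\Tr[(\one-P)X_+]}+\sqrt{|\xi_d|\Tr[PX_-]}
 \le\sqrt{(\xi_1-\xi_d)\,g(P)} .
\end{align*}
This proves \eqref{eq:variance}.

Write $\sigma=U\diag(x)U^\dagger$, and let $W_j$ consist of the first $j$ columns of $U$. Put
\[
 F(t):=\log\det(W_j^\dagger e^{tX}W_j),\qquad
 P_t:=e^{tX/2}W_j(W_j^\dagger e^{tX}W_j)^{-1}W_j^\dagger e^{tX/2}.
\]
Each $P_t$ is an orthogonal projection of rank $j$, and differentiation gives
\[
 F'(t)=\Tr[P_tX],\qquad F''(t)=\Tr[P_tX^2]-\Tr[(P_tX)^2]=\|(\one-P_t)XP_t\|_2^2 .
\]
By \eqref{eq:variance}, $-g(P_t)\log\kappa\le\frac{d}{dt}g(P_t)\le0$. Thus $\kappa^{-t}g(P_0)\le g(P_t)\le g(P_0)$ for $t\ge0$. We integrate over $[0,1]$, using $F(0)=0$ and $F(1)=\log\Delta_j(U^\dagger\rho U)$, and obtain
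\[
 \frac{g(W_jW_j^\dagger)}{\gamma(\kappa)}\le\sum_{i\le j}\log p_i-\log\Delta_j(U^\dagger\rho U)\le g(W_jW_j^\dagger).
\]
Multiply by $x_j-x_{j+1}\ge0$ and sum over $j$. Since $\sigma=\sum_j(x_j-x_{j+1})W_jW_j^\dagger$, the result is
\[
 \frac{D(\sigma\|\rho)-D(x\|p)}{\gamma(\kappa)}\le D_R(\sigma\|\rho)-D(x\|p)\le D(\sigma\|\rho)-D(x\|p),
\]
which is \eqref{eq:compare}.

For sharpness, take $\sigma=\diag(p)$ with $p_1\ge\dots\ge p_d>0$. Let $\rho(\sigma,t)$ be obtained from $\sigma$ by rotating the plane of $|1\rangle,|d\rangle$ through an angle whose squared sine is $t$. Relative to $\sigma$, each minor of order $j<d$ is multiplied by $1-t(1-p_d/p_1)$, and the determinant is unchanged. For $\rho=\rho(\sigma,t)$ and $0<a<1$, direct computation gives
\begin{equation}\label{eq:example}
\begin{aligned}
 D_R(\sigma\|\rho)&=-(p_1-p_d)\log\big(1-t(1-p_d/p_1)\big),\\
 D(\sigma\|\rho)&=t(p_1-p_d)\log(p_1/p_d),\\
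 \Tr[\sigma^{1-a}\rho^a]&=1-t(p_1^{1-a}-p_d^{1-a})(p_1^a-p_d^a),\\
 \|\sigma-\rho\|_2&=\sqrt{2t}\,(p_1-p_d).
\end{aligned}
\end{equation}
If $p_1/p_d=\kappa$, then $D/D_R\to\gamma(\kappa)$ as $t\to0$. The last two formulas will be used in Section~\ref{sec:below}.
\end{proof}

\subsection{Above the threshold}

The matching rule is simple. After observing the type $\sigma$, we sample the outcome that $\{L_y\}$ would produce on $\sigma^{\otimes n}$, conditioned on a set of good outcomes. That set has to work for all possible true states at once, and the next lemma provides it.

In this subsection $\mu:=1/(2d\kappa)$, so that every ball of radius $\mu$ centred in $\Omega_\kappa$ lies in $S_\mu$. Constants $C$ may change from line to line. They never depend on $n$, $N$, the states or the POVMs.

\begin{lemma}[Uniform change of measure]\label{lem:change}
For every $\eta>0$ there is $C=C(d,\kappa,\eta)$ with the following property. For every POVM $\{L_y\}$ on $n$ copies and every $\sigma\in\mc D_d$, there is a set $Y_\sigma$ of outcomes with $\sum_{y\in Y_\sigma}p_{L_y}(\sigma)\ge\frac12$ and
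\begin{equation}\label{eq:change}
 p_{L_y}(\sigma)\le Ce^{(1+\eta)nD(\sigma\|\rho)}\,p_{L_y}(\rho)
 \qquad\text{for all }y\in Y_\sigma,\ \rho\in\Omega_\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ with $(1+3s)(1+s)/(1-s)\le1+\eta$, and then $a\in(0,1]$ with $(1+a)\mu^{-a}\le1+s$. Draw $y$ with probability $p_{L_y}(\sigma)$, ignoring outcomes of probability zero. For $\tau\in S_\mu$, set
\[
 \ell_y(\tau):=\log\frac{p_{L_y}(\tau)}{p_{L_y}(\sigma)},\qquad E(\tau):=nD(\sigma\|\tau).
\]
Then $\mb Ee^{\ell_y(\tau)}\le1$. By \eqref{eq:petz} and Lemma~\ref{lem:reg}(iii), also $\mb Ee^{-a\ell_y(\tau)}\le e^{a(1+s)E(\tau)}$. Consider
\[
 Z_y:=n^{\nu/2}\int_{S_\mu}\Big(e^{\ell_y(\tau)-E(\tau)}+e^{-a\ell_y(\tau)-a(1+2s)E(\tau)}\Big)d\tau .
\]
Pinsker's inequality and a Gaussian integral give
\[
 \mb EZ_y\le n^{\nu/2}\int_{S_\mu}\big(e^{-E(\tau)}+e^{-asE(\tau)}\big)d\tau\le C_1 ,
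\]
with $C_1$ independent of $n$ and $\sigma$. By Markov's inequality, $Y_\sigma:=\{y:Z_y\le2C_1\}$ has probability at least $\frac12$.

Fix $y\in Y_\sigma$ and $\rho\in\Omega_\kappa$. Let $\langle\cdot\rangle$ denote the uniform average over traceless Hermitian $h$ with $\|h\|_2\le\mu/\sqrt n$, and let $E^*$ be the maximum of $E(\rho+h)$ over this ball. The points $\rho+h$ and $\rho+sh$ range over two balls in $S_\mu$ whose volumes are constant multiples of $n^{-\nu/2}$. Apply Jensen's inequality to the first term of $Z_y$ on the larger ball, and to the second term on the smaller ball. This gives
\[
 \langle\ell_y(\rho+h)\rangle\le E^*+C,\qquad
 \langle\ell_y(\rho+sh)\rangle\ge-(1+2s)E^*-C .
\]
Since $\rho+sh=(1-s)\rho+s(\rho+h)$, Lemma~\ref{lem:reg}(i) yields
\[
 \ell_y(\rho+sh)\le(1-s)\ell_y(\rho)+s\,\ell_y(\rho+h)+1 .
\]
Averaging over $h$, we find $(1-s)\ell_y(\rho)\ge-(1+3s)E^*-C$. By Lemma~\ref{lem:reg}(ii), $\sqrt{E^*}\le\sqrt{E(\rho)}+1$, so $E^*\le(1+s)E(\rho)+1+1/s$. Therefore $\ell_y(\rho)\ge-(1+\eta)E(\rho)-C$, which is \eqref{eq:change}.
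\end{proof}

Counting types would now give part 1 of Theorem~\ref{thm:main} with $K$ polynomial in $N$. The following estimate removes the polynomial.

\begin{lemma}[Summing over types]\label{lem:sum}
For every $\varepsilon>0$ there is $C=C(d,\kappa,\varepsilon)$ such that, for all $N$ and all $\rho\in\Omega_\kappa$,
\[
 \sum_{\sigma\in\hat\Sigma_N}w_\sigma e^{-\varepsilon ND_R(\sigma\|\rho)}\le C .
\]
\end{lemma}

\begin{proof}
Put $b=\varepsilon/8$. By Lemma~\ref{lem:types}, it suffices to bound $\sum_\sigma w_\sigma e^{-2bN\|\sigma-\rho\|_2^2}$. The types with $\|\sigma-\rho\|_2>\mu/2$ contribute at most $(N+1)^{d^2}e^{-bN\mu^2/2}\le C$.

For any other type $\sigma$, the ball of radius $\mu/(2\sqrt N)$ about $\sigma$ lies in $S_\mu$. For $\tau$ in this ball, Lemma~\ref{lem:reg}(ii) gives $ND_R(\sigma\|\tau)\le ND(\sigma\|\tau)\le1$. Also $N\|\tau-\rho\|_2^2\le2N\|\sigma-\rho\|_2^2+1$. Hence
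\[
 e^{-2bN\|\sigma-\rho\|_2^2}\le CN^{\nu/2}\int_{S_\mu}e^{-ND_R(\sigma\|\tau)}e^{-bN\|\tau-\rho\|_2^2}\,d\tau .
\]
Multiply by $w_\sigma$ and sum over these types. By \eqref{eq:types}, $\sum_{\sigma\in\hat\Sigma_N} w_\sigma e^{-ND_R(\sigma\|\tau)}=1$ for every $\tau\in S_\mu$. The total is therefore at most $CN^{\nu/2}\int e^{-bN\|\tau-\rho\|_2^2}d\tau\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Choose $\eta,\varepsilon>0$ with $(1+\eta)\gamma(\kappa)=(1-\varepsilon)r$. Given $\{L_y\}$, let $\pi(\cdot|\sigma)$ be the distribution $p_{L_y}(\sigma)$ conditioned on $Y_\sigma$. For every $y$ and every $\rho\in\Omega_\kappa$, Lemma~\ref{lem:change} and Theorem~\ref{thm:compare} give
\[
 \pi(y|\sigma)\le2Ce^{(1+\eta)nD(\sigma\|\rho)}p_{L_y}(\rho)
 \le2Ce^{(1-\varepsilon)ND_R(\sigma\|\rho)}p_{L_y}(\rho).
\]
By \eqref{eq:types} and Lemma~\ref{lem:sum},
\[
 \sum_\sigma\pi(y|\sigma)\Tr[M_\sigma^{(N)}\rho^{\otimes N}]
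 \le2C\,p_{L_y}(\rho)\sum_\sigma w_\sigma e^{-\varepsilon ND_R(\sigma\|\rho)}\le K\,p_{L_y}(\rho).\qedhere
\]
\end{proof}

\subsection{Below the threshold}\label{sec:below}

The obstruction is that one measurement cannot be tuned to every phase of an off-diagonal perturbation. The link between unknown phases and $D_R$ is known from composite and covariant testing \cite{HayashiFang,HayashiCheng}. We need a form of it that holds for arbitrary measurements, with no error term.

Fix a basis and let $V_\theta=\diag(e^{i\theta},e^{2i\theta},\dots,e^{di\theta})$. For a matrix $\rho>0$, put
\[
 \rho_\theta:=V_\theta\rho V_\theta^\dagger,\qquad
 \Gamma(\rho):=\diag\big(\Delta_j(\rho)/\Delta_{j-1}(\rho)\big)_{j=1}^d,\qquad\Delta_0:=1 .
\]

\begin{lemma}[Phase averaging]\label{lem:phase}
For every matrix $\rho>0$ and every nonzero $M\ge0$ on $N$ copies,
\begin{equation}\label{eq:submean}
 \int_0^{2\pi}\log\Tr[M\rho_\theta^{\otimes N}]\,\frac{d\theta}{2\pi}\ge\log\Tr[M\,\Gamma(\rho)^{\otimes N}].
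\end{equation}
If $\rho$ is a state, and $\sigma=\diag(x)$ is a state with $x$ decreasing, then every POVM $\mc M$ on $N$ copies satisfies
\begin{equation}\label{eq:phase}
 \int_0^{2\pi}D\big(P^{\mc M}_\sigma\|P^{\mc M}_{\rho_\theta}\big)\,\frac{d\theta}{2\pi}\le ND_R(\sigma\|\rho).
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=TT^\dagger$ with $T$ lower triangular, and define the polynomial matrix $T(\zeta)_{jl}:=\zeta^{j-l}T_{jl}$. Then $T(\zeta)T(\zeta)^\dagger$ equals $\rho_\theta$ at $\zeta=e^{i\theta}$, and equals $\Gamma(\rho)$ at $\zeta=0$. The logarithm of the norm of a holomorphic vector-valued function is subharmonic. The sub-mean value inequality for $\log\|M^{1/2}T(\zeta)^{\otimes N}\|_2^2$ is \eqref{eq:submean}.

It follows that the left side of \eqref{eq:phase} is at most
\[
 \sum_z\Tr[M_z\sigma^{\otimes N}]\log\frac{\Tr[M_z\sigma^{\otimes N}]}{\Tr[M_z\Gamma(\rho)^{\otimes N}]}
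 \le N\sum_jx_j\log\frac{x_j}{\Gamma(\rho)_{jj}} .
\]
Here we used the log-sum inequality, which applies because $\sigma$ and $\Gamma(\rho)$ are both diagonal. Summation by parts in \eqref{eq:DR} shows that the last sum is $D_R(\sigma\|\rho)$.
\end{proof}

To turn this into a bound on the length of a list, we pack many independent local problems into one test, much as in Assouad's method \cite{Assouad}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
If $r<\gamma(\kappa)$, then $\Omega_\kappa$ has an interior point $\sigma_*$ with $\gamma(\cond\sigma_*)>r$. It therefore suffices to treat a general $\Omega$ as in the last sentence of the theorem. Steps 1--3 prove the lower bound and Step 4 the upper bound.

\emph{Step 1: local problems.}
For $\sigma$ near $\sigma_*$, choose an ordered eigenbasis of $\sigma$. In that basis, form $\rho=\rho(\sigma,t)$ and its rotations $\rho_\theta$. Since $V_\theta$ commutes with $\sigma$, the formulas \eqref{eq:example} hold for every $\rho_\theta$. Let $p$ be the spectrum of $\sigma_*$. As $(\sigma,t,a)\to(\sigma_*,0,0)$,
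\[
 \frac{rD_R(\sigma\|\rho)}t\to r(p_1-p_d)\Big(1-\frac{p_d}{p_1}\Big),\qquad
 -\frac{1-a}{at}\log\Tr[\sigma^{1-a}\rho^a]\to(p_1-p_d)\log\frac{p_1}{p_d}.
\]
The second limit exceeds the first, because $\gamma(p_1/p_d)>r$. We can thus fix numbers $0<u_1<u_2<u_3<u_4$, $a\in(0,1)$ and $t_0>0$, and a ball $\mc B\subset\Omega$ about $\sigma_*$, such that for all $\sigma\in\mc B$, $0<t\le t_0$ and $\theta$,
\begin{equation}\label{eq:local}
 \rho_\theta\in\Omega,\qquad rD_R(\sigma\|\rho)\le u_1t,\qquad
 \big(\Tr[\sigma^{1-a}\rho_\theta^a]\big)^{1-a}\le e^{-au_4t}.
\end{equation}
Let $n_1=\lfloor an\rfloor$ and $n_2=n-n_1\ge(1-a)n$. Apply \eqref{eq:chernoff} with $X=\sigma^{\otimes n_2}$ and $Y=e^{u_3nt}\rho_\theta^{\otimes n_2}$. Its right side is at most $e^{-a(u_4-u_3)nt}\le1$. We obtain a test on $n_2$ copies that rejects $\sigma$ with probability at most $e^{-a(u_4-u_3)nt}$, and accepts $\rho_\theta$ with probability at most $e^{-u_3nt}$.

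\emph{Step 2: one test for many local problems.}
The assumption $2\le e^{cn}$, with $c$ small, ensures that $n_1\ge an/2$. Fix $b>4$ with $c_0(a/2)(b/2-2)^2\ge u_3$. Let $\sigma_1,\dots,\sigma_J$ be a maximal $b\sqrt t$-separated subset of $\mc B$. Comparing volumes gives
\begin{equation}\label{eq:J}
 J\ge c_1t^{-\nu/2}
\end{equation}
for a constant $c_1>0$. Write $\rho_{i,\theta}$ for the alternatives attached to $\sigma_i$.

For $\vec\theta\in[0,2\pi)^J$, define a test $L_{\vec\theta}$ on $n$ copies as follows. Use $n_1$ copies to compute the estimate in \eqref{eq:hoeffding}, and select a nearest point $\sigma_i$. On the remaining copies, run the test of Step 1 for $\sigma_i$ against $\rho_{i,\theta_i}$.

If the true state is $\sigma_i$ or $\rho_{i,\theta_i}$, it lies within $\sqrt{2t}$ of $\sigma_i$. A wrong selection then requires an estimation error of at least $(b/2-2)\sqrt t$, which has probability at most $C_0e^{-u_3nt}$. With $c_2:=\min\{u_3,a(u_4-u_3)\}$, we conclude that for every $i$,
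\begin{equation}\label{eq:global}
 p_{\one-L_{\vec\theta}}(\sigma_i)\le(C_0+1)e^{-c_2nt},\qquad
 p_{L_{\vec\theta}}(\rho_{i,\theta_i})\le(C_0+1)e^{-u_3nt}.
\end{equation}

\emph{Step 3: each measurement matches few of these tests.}
Set $t=\Lambda(\log K)/n$, where $\Lambda$ is a large constant. Suppose that a POVM $\mc M$ on $N$ copies $K$-matches $L_{\vec\theta}$. The matching rule obeys \eqref{eq:global} with an extra factor $K=e^{nt/\Lambda}$. Since $nt\ge\Lambda\log2$, its two error bounds $\alpha,\beta$ satisfy $\alpha\to0$ and $\log(1/\beta)/(nt)\to u_3$ as $\Lambda\to\infty$, uniformly in $K\ge2$. By \eqref{eq:binary}, we can fix $\Lambda$ so that matching implies
\begin{equation}\label{eq:good}
 D\big(P^{\mc M}_{\sigma_i}\|P^{\mc M}_{\rho_{i,\theta_i}}\big)\ge u_2nt\qquad\text{for every }i .
\end{equation}
We take $c\le t_0/\Lambda$, so that $K\le e^{cn}$ guarantees $t\le t_0$.

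On the other hand, by \eqref{eq:phase}, \eqref{eq:local} and $N\le rn$, the left side of \eqref{eq:good} has mean at most $u_1nt$ over $\theta_i$. By Markov's inequality, the $i$th condition in \eqref{eq:good} holds for at most a fraction $u_1/u_2$ of the angles. For fixed $\mc M$, this condition involves only $\theta_i$. The vectors $\vec\theta$ whose tests are matched by $\mc M$ therefore lie in a product set of normalized measure at most $(u_1/u_2)^J$. A list that matches all tests has to cover every $\vec\theta$, so
\[
 \log m_\Omega(N,n,K)\ge J\log(u_2/u_1).
\]
Together with \eqref{eq:J}, and after decreasing $c$ if necessary, this is the lower bound in \eqref{eq:list}.

\emph{Step 4: a list of the same order.}
Choose $\mu>0$ with $\Omega\subset S_\mu$. If $\Tr L<\frac12$, then $p_{\one-L}\ge\frac12$ on $\mc D_d$. The rule that always rejects then $2$-matches $\{L,\one-L\}$, whichever measurement is used. The case $\Tr[\one-L]<\frac12$ is symmetric.

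For any other test, and for $M\in\{L,\one-L\}$, we have $\mu^n/2\le p_M\le1$ on $S_\mu$. By Lemma~\ref{lem:reg}(i), the functions
\[
 f_M(\tau):=\frac1n\log p_M(\tau)+\frac{\|\tau\|_2^2}{2\mu^2}
\]
are convex, bounded and Lipschitz on $S_\mu$, with bounds depending only on $\mu$. Apply Bronshtein's theorem with $\varepsilon=(\log K)/n\le c\le1$. It sorts the pairs $(f_L,f_{\one-L})$ into at most $\exp(2C\varepsilon^{-\nu/2})$ classes. Within a class, corresponding outcome probabilities differ by a factor of at most $e^{n\varepsilon}=K$ on $S_\mu$. One test from each nonempty class, applied to the first $n$ of the $N$ copies, gives the required list.
\end{proof}

\begin{remark}[Preparing a substitute sample costs more]\label{rem:prepare}
One might try to obtain \eqref{eq:match} for all $\{L_y\}$ by preparing $n$-copy states $\omega_z$ such that
\[
 \sum_z\Tr[M_z\rho^{\otimes N}]\,\omega_z\le K\rho^{\otimes n}.
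\]
Suppose that this holds for all $\rho$ near a full-rank state $\diag(p)$, with $p$ decreasing. For small $\delta>0$, take $\rho=\diag(p)+\delta(|1\rangle\langle d|+|d\rangle\langle1|)$ and $G=RR^\dagger$, where $R=\one-(\delta/p_d)|d\rangle\langle1|$. Then
\[
 \Gamma(G)=\one,\qquad\Tr[\rho G]=1-\delta^2/p_d,\qquad\Tr\Gamma(\rho)=1-\delta^2/p_1 .
\]
Pair the operator inequality at $\rho_\theta$ with $G_\theta^{\otimes n}$, and average over $\theta$. Jensen's inequality, with \eqref{eq:submean} applied to both factors, gives
\[
 K(1-\delta^2/p_d)^n\ge\sum_z\int_0^{2\pi}\Tr[M_z\rho_\theta^{\otimes N}]\Tr[\omega_zG_\theta^{\otimes n}]\,\frac{d\theta}{2\pi}\ge(1-\delta^2/p_1)^N .
\]
Thus $K$ grows exponentially if $N\le rn$ with $r<p_1/p_d$. Over $\Omega_\kappa$ this route needs a ratio of at least $\kappa$, whereas any ratio above $1+\log\kappa$ suffices in Theorem~\ref{thm:main}.
\end{remark}

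\section{Composite Quantum Hypothesis Testing}

Consider a null hypothesis $A\subset\mc D_d$ and an alternative $B\subset\mc D_d$. A test $L_n$ on $n$ copies has errors
\[
 \alpha_n(L_n)=\sup_{\sigma\in A}p_{\one-L_n}(\sigma),\qquad\beta_n(L_n)=\sup_{\rho\in B}p_{L_n}(\rho).
\]
A sequence of tests \emph{achieves} $(e_0,e_1)$ if $\liminf_n-\frac1n\log\alpha_n\ge e_0$ and $\liminf_n-\frac1n\log\beta_n\ge e_1$. We call a test \emph{type-based} if it is a randomized function of the outcome of the type measurement.

\begin{theorem}[The guaranteed fraction of error exponents]\label{thm:testing}
Let $d\ge2$ and $\kappa>1$.
\begin{enumerate}
\item (Achievability): Let $A,B\subset\Omega_\kappa$ be nonempty. If some sequence of tests achieves $(e_0,e_1)$, then a type-based sequence achieves $(e_0/\gamma(\kappa),\,e_1/\gamma(\kappa))$.

\item (Optimality): Let $\mc M'_N$ be any sequence of POVMs on $N$ copies, and let $q>1/\gamma(\kappa)$. There are distinct $\sigma,\rho\in\Omega_\kappa$ such that, for $A=\{\sigma\}$ and $B=\{\rho\}$, all tests obtained by processing the outcome of $\mc M'_N$ and having $\alpha_N\to0$ satisfy
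\[
 \liminf_{N\to\infty}-\frac1N\log\beta_N<q\,D(\sigma\|\rho).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Let $L_n$ achieve $(e_0,e_1)$, let $r>\gamma(\kappa)$, and put $n=\lfloor N/r\rfloor$. Theorem~\ref{thm:main} gives a type-based test $L'_N$ with
\[
 \alpha_N(L'_N)\le K\alpha_n(L_n),\qquad\beta_N(L'_N)\le K\beta_n(L_n).
\]
Now let $r\downarrow\gamma(\kappa)$ as $N\to\infty$, slowly enough that $\log K=o(N)$.

\item By \eqref{eq:example}, we can choose $\sigma$ with $\cond(\sigma)=\kappa$ and $\rho'=\rho(\sigma,t)$ such that $D_R(\sigma\|\rho')<qD(\sigma\|\rho')$. By \eqref{eq:phase} and Fatou's lemma, there is an angle $\theta$ with
\[
 \liminf_{N\to\infty}\frac1ND\big(P_\sigma^{\mc M'_N}\|P_{\rho'_\theta}^{\mc M'_N}\big)\le D_R(\sigma\|\rho').
\]
Take $\rho=\rho'_\theta$, note that $D(\sigma\|\rho)=D(\sigma\|\rho')$, and apply \eqref{eq:binary}.\qedhere
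\end{enumerate}
\end{proof}

For simple hypotheses, \eqref{eq:chernoff} with small $a$ shows that unrestricted tests achieve every $e_1<D(\sigma\|\rho)$ together with some $e_0>0$. Part 2 therefore shows that no measurement chosen in advance of the hypotheses improves the fraction in part 1.

We close by comparing with earlier results. For closed $A$ and $B$, the test of \cite[Theorem 3]{Grootveld} has vanishing type I error and a type II exponent of at least $\inf_{A\times B}D_R$. By quantum Stein's lemma \cite{HiaiPetz,OgawaNagaoka}, no test with vanishing type I error exceeds $\inf_{A\times B}D$. Theorem~\ref{thm:compare} shows that these two bounds are within a factor $\gamma(\kappa)$ whenever $B\subset\Omega_\kappa$, with no condition on the ranks of the states in $A$. The formulas of \cite{HayashiCheng} are exact, but concern two simple hypotheses and covariant measurements. Optimal composite exponents can be strictly smaller than the worst pairwise ones \cite{MSW}, so they cannot in general be read off from two-state formulas. Theorem~\ref{thm:testing} does not need their values, because Theorem~\ref{thm:main} compares the type directly with whichever test is best.

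\end{document}
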